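# Tight Word-Length Bounds for Certifying the Ellipsoid Method with Rounded Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A verified implementation of the Ellipsoid method rounds each center to a machine vector and enlarges the ellipsoid to cover the error. Its result is certified once a semi-axis has fallen from the initial radius $R$ to below a tolerance $\rho$. This article determines how short the machine words can be if certification must succeed for every sequence of central cuts that retains a common point. In large dimension $n$, with centers on a grid of spacing $h$, an adversary prevents certification whenever $\rho\le R/3$ is below a constant multiple of $n^2h$. This holds even with exact shape matrices and unlimited memory. The obstruction lasts forever, or for order $(R/\rho)^{2/3}$ iterations if points outside the initial ball may be discarded. A method that rounds once per iteration matches the bound. For large $n$ and $R/\rho\ge n^4$, certification in $\lceil8n^2\ln(R/\rho)\rceil$ iterations therefore takes $\log_2(R/\rho)+2\log_2n+O(1)$ bits per center coordinate in fixed point, and $\log_2(R/\rho)+\frac32\log_2n+O(1)$ significand bits in floating point.

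## Nomenclature

| Symbol | Meaning |
|---|---|
| $B_R(z)$ | Closed Euclidean ball of radius $R$ about $z$ |
| $\mathrm{Ell}(B,c)$ | Ellipsoid $\{By+c:\lVert y\rVert\le1\}$, with $B$ nonsingular |
| $P,\ A$ | Shape matrix $P=BB^T$ and form $A=P^{-1}$ of an ellipsoid |
| $\lVert x\rVert_A$ | $\sqrt{x^TAx}$ |
| $e$ | Cut vector, pointing into the retained half-space |
| $h$ | Grid spacing |
| $N$ | Number of iterations |
| $w,\ t$ | Fixed-point word length and floating-point significand length |
| $\rho$ | Tolerance on the smallest semi-axis $\sigma_{\min}(B)$ |

## I. Introduction

An optimizer in a safety-critical control loop needs an iteration count that remains valid in machine arithmetic. Cohen, Feron and Garoche [1] derive such a count for the Ellipsoid method. They bound the semi-axes with a corrective step due to Nemirovski, and they absorb rounding errors by widening each ellipsoid by a scalar $\lambda$. Even with one rounding per entry and iteration, their estimates call for $2\log_2(R/\rho)+4\log_2n+O(1)$ bits (Section VI). The question studied here is how far this can be lowered by any rounding and widening rule.

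Sufficient precisions go back to Khachiyan [2] and to Grötschel, Lovász and Schrijver [3], and stable implementations are discussed in [4,5]. These works analyze particular updates. On the negative side, Woodworth and Srebro [6] note that writing down an $\epsilon$-solution takes $\log_2(1/\epsilon)-O(1)$ bits per coordinate, a bound with no dependence on the dimension. Later memory–query trade-offs [7–9] restrict the total memory of an algorithm, whereas memory is unrestricted in the lower bounds below. We know of no earlier dimension-dependent lower bound on the precision of the centers that covers all ellipsoid updates.

The contributions are:

- an explicit obstruction for every $n\ge2$: once the geometric mean of the semi-axes is at most $(n^2-1)h/15$, some cut admits no smaller grid-centered enclosing ellipsoid (Theorem 1);
- for large $n$, an adversary that keeps every semi-axis at order $n^2h$ or above, even against methods that let the volume grow (Theorem 2);
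- a directional widening that succeeds whenever $h\le\rho/(4n^2)$ and $R\ge\sqrt n\rho$ (Theorem 3);
- the optimal word lengths up to an additive constant, for large $n$, $R/\rho\ge n^4$ and a wide range of iteration budgets (Theorem 4).

In this regime, the fixed-point length above can be halved, and no more than a constant number of further bits can be saved.

Section II defines the class of methods. Sections III and IV prove the lower bounds, and Section V gives the matching method. Section VI derives the word lengths and treats an example. Section VII concludes.

## II. Preliminaries

### A. The Stopping Certificate

Consider a convex program whose feasible set lies in $B_R(0)$ and contains a ball of radius $r$. Let the cost vary by at most $V$ on that set, and put $\rho=r\epsilon/V$ with $0<\epsilon<V$. Once $\sigma_{\min}(B_k)<\rho$, the best feasible center visited is $\epsilon$-optimal [1, Sec. V.A]. The volume test $|\det B_k|<\rho^n$ implies this inequality, so a lower bound for the semi-axis test covers both.

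### B. Contracts for the Update

**Definition 1 (Method).** Let $\mathcal C\subset\mathbb R^n$ be a set of admissible centers. A *method* starts from $E_0=B_R(0)$ and produces ellipsoids $E_k=\mathrm{Ell}(B_k,c_k)$ with $c_k\in\mathcal C$. At iteration $k$ it receives a cut $e_k\ne0$, which defines $H_k=\{x:e_k^T(x-c_k)\ge0\}$. The *plain contract* is

$$E_{k+1}\supset E_k\cap H_k. \tag{1}$$

The weaker *corrected contract*, which allows corrective steps such as that of [1], is

$$E_{k+1}\supset E_k\cap H_k\cap B_R(0). \tag{2}$$

Nothing else is required. The matrices may be real, the update may depend on the whole history, and the volume may increase.

**Definition 2 (Certification).** Cuts are *consistent* if some point of $B_R(0)$ lies in all the $H_k$. A method *certifies $\rho$ in $N$ iterations* if every run with consistent cuts has $\sigma_{\min}(B_k)<\rho$ for some $k\le N$.

This is the setting of a modular proof, in which the update routine is verified for an arbitrary cut vector. The lower bounds limit what such a proof can guarantee. Their cuts are chosen adaptively and need not be the subgradients of one fixed program.

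### C. Machine Formats

In *$w$-bit fixed point*, $\mathcal C=h\{-2^{w-1},\dots,2^{w-1}-1\}^n$, and the method chooses the scale $h$. In *$t$-bit floating point*, each coordinate is a binary number with a $t$-bit significand and an unrestricted exponent.

## III. A Cut That Blocks Volume Reduction

The volume can only decrease if the center moves within a short, narrow cone around the cut. A coarse lattice does not have enough points to meet all such cones.

**Lemma 1 [Useful Centers].** *Let $n\ge2$ and $\|p\|=1$. Suppose that $\mathrm{Ell}(B',d)$ contains $\{x\in B_1(0):p^Tx\ge0\}$ and that $|\det B'|<1$. Then $d\neq0$, the angle between $d$ and $p$ is less than $\arcsin(1/\sqrt n)$, and $\|d\|<\ell:=2n/(n^2-1)$.*

*Proof.* Let $d_\perp$ be the component of $d$ orthogonal to $p$. Complete $f_1=p$ to an orthonormal basis with $f_i^Td=-\|d_\perp\|/\sqrt{n-1}$ for $i\ge2$. Each vector $B'^{-1}(f_i-d)$ has norm at most one, so Hadamard's inequality gives

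$$1>|\det B'|\ge|\det(f_1-d,\dots,f_n-d)|=\big|1-p^Td+\sqrt{n-1}\,\|d_\perp\|\big|.$$

Hence $p^Td>\sqrt{n-1}\,\|d_\perp\|$, which is the angle bound.

Next, let $x$ equal $p$ with probability $1/(n+1)$, and otherwise be uniform on the unit sphere of $p^\perp$. Its mean is $\bar x=p/(n+1)$. Its covariance $\Sigma$ has eigenvalue $n/(n+1)^2$ along $p$ and $n/(n^2-1)$ on $p^\perp$. Thus

$$\frac1{\det(n\Sigma)}=\frac n{n-1}\Big(1+\frac1n\Big)\Big(1-\frac1{n^2}\Big)^n\le\frac n{n-1}.$$

Put $S=\Sigma+(d-\bar x)(d-\bar x)^T$. Since $x$ lies in the ellipsoid, its form $A'$ satisfies $\operatorname{tr}(A'S)\le1$. The arithmetic–geometric mean inequality yields

$$1>(\det B')^2\ge\det(nS)\ge\frac{n-1}n\Big(1+\frac{n^2-1}n\|d-\bar x\|^2\Big).$$

So $\|d-\bar x\|<1/(n-1)$, and $\|d\|<1/(n-1)+1/(n+1)=\ell$. □

**Theorem 1 [Volume Obstruction].** *Let $n\ge2$, let $\Lambda$ be any lattice of covolume $h^n$, and let $c\in\Lambda$. If $|\det B|^{1/n}\le(n^2-1)h/15$, then $\mathrm{Ell}(B,c)$ has a central cut whose retained half lies in no ellipsoid of smaller volume centered in $\Lambda$.*

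*Proof.* Map the ellipsoid to the unit ball. The lattice becomes $L=B^{-1}\Lambda$, of covolume at least $(15/(n^2-1))^n$. If the claim fails, then every unit vector $p$ has a vector $d\in L$ satisfying the conclusions of Lemma 1.

Let $J$ be the number of points of $L$ of norm less than $\ell$. A spherical cap of angle $\arcsin(1/\sqrt n)$ lies in a ball of radius $1/\sqrt n$. Since surface area is monotone for convex bodies, the cap occupies at most a fraction $n^{-(n-1)/2}$ of the sphere. Therefore $J\ge n^{(n-1)/2}$.

Let $y\ne0$ lie in the Voronoi cell of the origin, and take the vector $d$ belonging to $p=y/\|y\|$. Their angle is at most $\pi/4$, and $2y^Td\le\|d\|^2$. Hence $\|y\|\le\ell/\sqrt2$. The cells of the $J$ points thus lie in $B_{1.71\ell}(0)$. The unit ball has volume at most $(2\pi e/n)^{n/2}/\sqrt{\pi n}$, so

$$\operatorname{covol}(L)\le\frac{\mathrm{Vol}(B_{1.71\ell}(0))}{J}<\Big(\frac{1.71\,\ell\sqrt{2\pi e}}{n}\Big)^n<\Big(\frac{15}{n^2-1}\Big)^n.$$

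This is a contradiction. □

## IV. Bounding the Smallest Semi-Axis from Below

Theorem 1 does not rule out certification. A method might lengthen some axes in order to shorten another, and long axes bring many more grid points within reach. The adversary below therefore controls the trace of the form instead of its determinant.

**Definition 3 (Thick Ellipsoid).** An ellipsoid is *$s$-thick* if its form satisfies $A\preceq sI$ and $\operatorname{tr}A\le sn/8$.

### A. Cuts Along the Long Axes

In Lemmas 2 and 3, $E$ is a 1-thick ellipsoid centered at the origin, with form $A$ and $T=\operatorname{tr}A$. Let $U$ be the span of the eigenvectors of $A$ with eigenvalue at most $1/4$, so that $\dim U\ge n/2$. Let $a\le1/8$ be the smallest eigenvalue, with unit eigenvector $u\in U$.

Fix a unit vector $e\in U$ and put $\hat E=\{x\in E:e^Tx\ge0\}$. Let $E'$ be any ellipsoid containing $\hat E$, with form $A'$ and center $d$.

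**Lemma 2 [Minimum Half Axis].** *One has $A'\preceq I$, $A'\preceq4A$ and $\operatorname{tr}A'\le T+3/4$.*

*Proof.* Any two points of $\hat E$ are at $A'$-distance at most 2.

Write a unit vector, up to sign, as $x=\beta e+y$ with $\beta\ge0$ and $y\perp e$. Since $A\preceq I-\frac34ee^T$, both $2\beta e+y$ and $-y$ lie in $\hat E$. Their difference is $2x$, so $A'\preceq I$.

For $x\ne0$, the origin and one of $\pm x/\|x\|_A$ lie in $\hat E$, so $A'\preceq4A$. If $x\perp e$, both signs lie in $\hat E$, so $\|x\|_{A'}\le\|x\|_A$. Summing over an orthonormal basis that contains $e$ gives $\operatorname{tr}A'\le T+3e^TAe\le T+3/4$. □

The next lemma is the counterpart of Lemma 1. Its bounds do not depend on the condition number of $A$, because the cut has a large component along the longest axis.

**Lemma 3 [Progress Forces Alignment].** *Assume $n\ge10^6$, $T\ge n/8-3/4$ and $e^Tu\ge1/\sqrt2$. If $\operatorname{tr}A'>T$, then*

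$$\|d\|\le\frac{320}n\quad\text{and}\quad Ad=\mu(e+\zeta),\quad\text{with }\ 0<\mu\le\frac{20}n,\ \ \|\zeta\|\le\frac{340}{\sqrt n}. \tag{3}$$

*Proof.* Put $g=A'd$ and $\kappa=d^TA'd$. If $x\neq0$ and $e^Tx\ge0$, then $x/\|x\|_A\in E'$, which reads

$$x^TA'x\le(1-\kappa)\|x\|_A^2+2(g^Tx)\|x\|_A. \tag{4}$$

*Direction of $g$.* Let $g_\perp$ be the component of $g$ orthogonal to $e$. Choose an orthonormal basis $f_2,\dots,f_n$ of $e^\perp$ with $g^Tf_i=-\|g_\perp\|/\sqrt{n-1}$. Since $A\preceq I$,

$$\sum_i\|f_i\|_A\ge\sum_i\|f_i\|_A^2\ge T-\frac14\ge\frac n{10}.$$

Summing (4) over $e,f_2,\dots,f_n$ and using $\operatorname{tr}A'>T$ gives

$$\frac n{10}\kappa+\frac{\sqrt n}5\|g_\perp\|<2(g^Te)\|e\|_A.$$

Hence $g^Te>0$. The right side is at most $\|g\|$, because $\|e\|_A\le1/2$. Consequently

$$\kappa\le\frac{10\|g\|}n,\qquad\big\|g-\|g\|e\big\|\le2\|g_\perp\|\le\frac{10\|g\|}{\sqrt n}. \tag{5}$$

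*Size of $g$.* By (5), $g^Tu\ge\|g\|/2$. The Cauchy–Schwarz inequality and Lemma 2 give

$$\frac{\|g\|^2}4\le(d^TA'u)^2\le\kappa\,u^TA'u\le\frac{40a\|g\|}n.$$

Thus $\|g\|\le160a/n\le20/n$.

*Change of the form.* Let $\theta=\|g\|/\sqrt T$. For any $x$, applying (4) to $x$ or $-x$ gives

$$x^TA'x\le\|x\|_A^2+2|g^Tx|\,\|x\|_A\le(1+\theta)\|x\|_A^2+\frac{(g^Tx)^2}\theta.$$

So $M=(1+\theta)A+gg^T/\theta-A'$ is positive semidefinite. Using $\operatorname{tr}A'>T$ again,

$$\|M\|\le\operatorname{tr}M<2\|g\|\sqrt T\le\|g\|\sqrt n\le\frac a2.$$

It follows that $A'\succeq A-M\succeq\frac a2I$, and so $\|d\|\le2\|g\|/a\le320/n$.

*Direction of $Ad$.* Multiplying the definition of $M$ by $d$ gives

$$(1+\theta)Ad=g-\frac\kappa\theta g+Md.$$

The second term has norm $\kappa\sqrt T\le4\|g\|/\sqrt n$, and the third has norm at most $320\|g\|/\sqrt n$. Together with (5), this proves (3) with $\mu=\|g\|/(1+\theta)$. □

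### B. Avoiding All Grid Directions

**Lemma 4 [Blocking Cut].** *There are absolute constants $n_0$ and $K_0$ with the following property. Let $n\ge n_0$ and $h\sqrt s\ge K_0/n^2$, and let $E$ be $s$-thick and centered in $h\mathbb Z^n$. Then some central hyperplane splits $E$ so that every ellipsoid containing either half:*

1. *has form at most $sI$, and*
2. *is $s$-thick if it is centered in $h\mathbb Z^n$.*

*Proof.* By scaling and translation, assume that $s=1$ and that the center is the origin. The symmetry $x\mapsto-x$ exchanges the halves and preserves the grid, so it suffices to treat one half.

By Lemma 2, every unit vector $e\in U$ gives the first property. It also gives the second if $T\le n/8-3/4$. Assume therefore that $T>n/8-3/4$.

Let $m=\dim U$. For $\xi$ in the unit ball of the $(m-1)$-dimensional space $U\cap u^\perp$, put

$$e(\xi)=\frac{u+\xi}{\|u+\xi\|}.$$

Then $e(\xi)^Tu\ge1/\sqrt2$. Call $\xi$ *bad* if some $d\in h\mathbb Z^n$ satisfies (3) with $e=e(\xi)$. By Lemma 3, it suffices to find a $\xi$ that is not bad. Put $C=30000$ and take $K_0\ge C$.

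*Each $d$ accounts for few $\xi$.* By (3), $e(\xi)$ is within $680/\sqrt n$ of $Ad/\|Ad\|$. Also $\xi=e/(e^Tu)-u$, and this map is 4-Lipschitz on unit vectors with $e^Tu\ge1/\sqrt2$. The $\xi$ belonging to one $d$ thus form a set of diameter at most $C/\sqrt n$. They occupy at most a fraction $(C/\sqrt n)^{m-1}$ of the unit ball.

*Few $d$ occur.* Let $\Pi$ be the orthogonal projection onto $U^\perp$, where the eigenvalues of $A$ exceed $1/4$. By (3),

$$\|d\|\le C/n,\qquad\|\Pi d\|\le4\|\Pi Ad\|\le4\mu\|\zeta\|\le C/n^{3/2}.$$

The cubes of side $h$ centered at these grid points have disjoint interiors. Since $h\ge K_0/n^2$, they lie in the product of a ball of radius $h\sqrt n(1+C\sqrt n/K_0)$ in $U$ and a ball of radius $2h\sqrt n$ in $U^\perp$. The product of the two unit balls lies in $B_{\sqrt2}(0)$, which has volume at most $(6/\sqrt n)^n$. The number of points is therefore at most $12^n(1+C\sqrt n/K_0)^m$.

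The bad $\xi$ thus occupy a fraction at most

$$12^n(1+\sqrt n)\Big(\frac C{\sqrt n}+\frac{C^2}{K_0}\Big)^{m-1}.$$

Choose $n_0\ge10^6$ and $K_0$ so that the last parenthesis is at most $24^{-3}$. Since $m-1\ge n/3$ and $1+\sqrt n<2^n$, the fraction is less than one. □

### C. Consequences for a Whole Run

**Theorem 2 [Resolution Limit].** *Let $n\ge n_0$, $K=2K_0$ and $h\ge K\rho/n^2$.*

*(a) If $R\ge3\rho$ and $\mathcal C\subset h\mathbb Z^n$, every method obeying (1) has an infinite run with consistent cuts in which $\sigma_{\min}(B_k)\ge\rho$ for all $k$.*

*(b) Suppose that $B_{R'}(z)\subset B_R(0)$ and $\mathcal C\cap B_{R'}(z)\subset h\mathbb Z^n$. If $1\le N\le\frac14(R'/\rho)^{2/3}$, no method obeying (2) certifies $\rho$ in $N$ iterations.*

*Proof.* (a) The ball $E_0$ is $\rho^{-2}$-thick. At each iteration, use the hyperplane of Lemma 4, oriented to retain the origin. Every $E_k$ is then $\rho^{-2}$-thick.

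(b) Put $D=4\rho\sqrt N$ and $s_k=1/(2\rho^2)+8k/D^2$. Then $s_N=\rho^{-2}$ and $(N+1)D\le R'$. For $k\le N$, the adversary maintains a set

$$Z_k\subset E_k\cap B_{(k+1)D}(z)$$

such that every ellipsoid containing $Z_k$ has form at most $s_kI$, and is $s_k$-thick if it is grid-centered. The choice $Z_0=B_D(z)$ works because $8/D^2\le s_0$. For $k<N$ there are two cases.

If $\|c_k-z\|\ge(k+1)D$, take $e_k=z-c_k$. Then $H_k\supset B_{(k+1)D}(z)$, and we set $Z_{k+1}=Z_k$.

Otherwise $c_k$ lies on the grid, so $E_k$ is $s_k$-thick. Let $G_k$ be the ellipsoid with center $c_k$ and form $A_k+I/D^2$. It is $s_{k+1}$-thick and lies in $E_k\cap B_D(c_k)$. Lemma 4 applies to it, since $h\sqrt{s_{k+1}}\ge K_0/n^2$. Orient the resulting cut to retain $z$, and set $Z_{k+1}=G_k\cap H_k$.

In both cases $Z_{k+1}$ lies in $E_k\cap H_k$ and in $B_{(k+2)D}(z)\subset B_R(0)$. By (2), it lies in $E_{k+1}$. All cuts retain $z$, and $\sigma_{\min}(B_k)\ge s_k^{-1/2}\ge\rho$ for every $k\le N$. □

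## V. A Matching Method

Suppose that the center is rounded by a vector $v$. Scalar widening pays for this with a log-volume increase of order $n\|v\|/\sigma_{\min}$. Widening mainly along $v$ costs only order $\sqrt n\|v\|/\sigma_{\min}$. The outer bounds used below, for a sum and an intersection of ellipsoids, are classical in set-membership estimation [10]. The use of the initial ball to bound the axes is Nemirovski's idea, as reported in [1].

### A. The Update

Put

$$\delta=\frac{\rho}{8n^{3/2}},\qquad\theta=\frac1{5n^2},$$

and fix a matrix resolution $0<\eta\le2\delta^2$. The stored state $(P,c)$ starts at $(R^2I,0)$. While $P\succeq\rho^2I$, an iteration performs three steps. Arithmetic is exact except for the roundings in the last step.

*Cut.* Compute

$$\tilde c=c+\frac{Pe}{(n+1)\sqrt{e^TPe}},\qquad\tilde P=\frac{n^2}{n^2-1}\Big(P-\frac2{n+1}\frac{Pee^TP}{e^TPe}\Big).$$

*Correction.* On every $3n^2$-th iteration, form

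$$F(x)=\tfrac12(x-\tilde c)^T\tilde P^{-1}(x-\tilde c)+\tfrac12\|x\|^2/R^2.$$

Replace $\tilde c$ by the minimizer of $F$, and $\tilde P$ by $2(\tilde P^{-1}+I/R^2)^{-1}$.

*Rounding.* Choose $c'\in\mathcal C$ such that $v=c'-\tilde c$ has norm at most $\delta$. Round the entries of $(1+\theta)\tilde P+(1+1/\theta)vv^T$ symmetrically to nearest multiples of $\eta$, and add $n\eta I$. The new state is $(P',c')$, where

$$P'=(1+\theta)\tilde P+(1+1/\theta)vv^T+\Delta,\qquad0\preceq\Delta\preceq3n\delta^2I. \tag{6}$$

The bounds on $\Delta$ hold because the entrywise rounding error has spectral norm at most $n\eta/2$.

### B. Convergence and Bounds on the Variables

**Theorem 3 [Directional Widening].** *Let $n\ge2$ and $R\ge\sqrt n\rho$. Assume that every point of $B_{15R}(0)$ is within $\delta$ of $\mathcal C$. Then the method above obeys (2) and certifies $\rho$ in $\lceil8n^2\ln(R/\rho)\rceil$ iterations. Along every run with consistent cuts, $\|P\|\le(14R)^2$ and $\|c\|\le15R$.*

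*Proof.* *Containment.* The cut step is the standard one. It encloses the half-ellipsoid and lowers $\ln\det P$ by at least $1/n$ [3, Sec. 3.1].

In the correction step, $F\le1$ on the intersection of the ellipsoid with $B_R(0)$, and $\min F\ge0$. Expanding $F$ about its minimizer shows that the corrected ellipsoid contains this intersection.

For the rounding step, every $y$ satisfies

$$\Big(\sqrt{y^T\tilde Py}+|v^Ty|\Big)^2\le(1+\theta)y^T\tilde Py+(1+1/\theta)(v^Ty)^2\le y^TP'y.$$

Comparing support functions gives the inclusion.

*Bounds.* Track $\max(\|P\|,R^2)$. A cut multiplies it by at most $n^2/(n^2-1)\le\exp(1.16/n^2)$. Since $\rho^2\le R^2/n$, the last two terms of (6) have total norm at most

$$(1+5n^2+3n)\delta^2\le0.11R^2/n^2.$$

A rounding thus multiplies the tracked quantity by at most $\exp(0.31/n^2)$. This quantity is at most $2R^2$ initially and after each correction. It therefore never exceeds $2\exp(4.5)R^2<(14R)^2$.

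Each ellipsoid, including the intermediate ones, contains a point of $B_R(0)$ common to all the cuts. Its center therefore has norm at most $15R$. By induction, the rounding step is always possible.

*Convergence.* After a cut, $\tilde P\succeq(n/(n+1))^2P\succeq\frac49\rho^2I$. The correction preserves this lower bound. By concavity of $\ln\det$ and (6),

$$\ln\frac{\det P'}{\det\tilde P}\le\operatorname{tr}\big(\tilde P^{-1}(P'-\tilde P)\big)\le\frac1{5n}+\frac9{4\rho^2}(1+8n^2)\delta^2<\frac1{2n}. \tag{7}$$

A correction raises $\ln\det\tilde P$ by at most $n\ln2$. After $k\ge1$ iterations,

$$\ln\det P_k\le2n\ln R-\frac k{2n}+\frac{k\ln2}{3n}<2n\ln R-\frac k{4n}.$$

For $k\ge8n^2\ln(R/\rho)$, this gives $\det P_k<\rho^{2n}$, so some semi-axis is below $\rho$. □

## VI. Word Lengths and Example

### A. Optimal Word Lengths

**Theorem 4 [Word Length].** *Let $n$ exceed a sufficiently large absolute constant, let $Q=R/\rho\ge n^4$, and let the integer $N$ lie in the nonempty range*

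$$\lceil8n^2\ln Q\rceil\le N\le\frac14\Big(\frac Q{4\sqrt n}\Big)^{2/3}.$$

*The shortest center formats with which a method obeying (2) can certify $\rho$ in $N$ iterations have*

$$w=\log_2Q+2\log_2n+O(1),\qquad t=\log_2Q+\tfrac32\log_2n+O(1).$$

*The $O(1)$ terms are bounded above and below by absolute constants. The upper bounds are attained with the shape matrix stored in $n(n+1)$ further words of the same length.*

*Proof.* *Fixed point, upper bound.* Let $w\ge\log_2Q+2\log_2n+7$ and $h=2^{5-w}R$. Then $h\le\rho/(4n^2)$, so rounding a point of $B_{15R}(0)$ costs at most $\sqrt nh/2\le\delta$. Take $\eta=h^2\le2\delta^2$ in Theorem 3. The entries of $P$ are less than $256R^2=2^{2w-2}\eta$ in absolute value. Each of its $n(n+1)/2$ distinct entries thus fits in two words.

*Floating point, upper bound.* Let $t\ge\log_2Q+\frac32\log_2n+7$. The rounding error is at most $15R\,2^{-t}\le\delta$. Take $\eta=2^{9-2t}R^2\le2\delta^2$. Each entry of $P/\eta$ is then a signed integer of $2t$ bits.

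*Fixed point, lower bound.* If $2^{w-1}h\le R/2$, always cut with the first coordinate vector. These cuts retain a fixed ball of radius $R/4\ge\rho$ inside $B_R(0)$, so certification never occurs. Hence $h>2^{-w}R$. Theorem 2(b), with $z=0$ and $R'=R$, forces $h<K\rho/n^2$. Therefore $2^w>Qn^2/K$.

*Floating point, lower bound.* Take $z=\frac R{2\sqrt n}(1,\dots,1)$ and $R'=R/(4\sqrt n)$. Then $B_{R'}(z)\subset B_R(0)$, and all coordinates in $B_{R'}(z)$ are at least $R'$. Choose $j$ with $2^j\le R'<2^{j+1}$. Every floating-point vector in this ball lies on the grid of spacing $h=2^{j+1-t}>2^{-t}R'$. Theorem 2(b) forces $h<K\rho/n^2$, so $2^t>Qn^{3/2}/(4K)$. □

The two upper bounds use only $n\ge2$ and $Q\ge\sqrt n$.

For comparison, the widening coefficient of [1, Lemma 2] satisfies

$$\lambda-1\ge n\,k(B)^2\mathcal E_B/\|B\|,$$

where $k(B)$ is the condition number and $\mathcal E_B$ bounds the entrywise error. Insert the a priori values $\|B\|=4R\sqrt{n+1}$ and $k(B)=8Q\sqrt{n+1}$ of [1], together with a single rounding error $\mathcal E_B=2^{-w}\|B\|$. This gives $\lambda-1\ge64n^2Q^22^{-w}$. The convergence argument needs $\lambda-1=O(n^{-2})$, hence $w\ge2\log_2Q+4\log_2n-O(1)$. Up to an additive constant, this is twice the optimal fixed-point length.

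### B. Example: The Three Degree-of-Freedom Helicopter

The controller in [1] has $R=322$, $r=8.06$, $V=162$ and $\epsilon=0.25$, so $Q\approx25888$. Its reported count $N=5528$ corresponds to $n=16$.

The method of Section V certifies this tolerance with 30-bit fixed-point centers, or with 28-bit significands, in at most 20811 iterations. The implementation in [1] uses 53-bit significands and reports 6817 iterations. Its precision also covers the arithmetic inside an iteration, whereas the lengths given here concern the stored state.

The constants of Theorem 2 are too large for this dimension, but Theorem 1 applies. If $h\ge\rho/17$, a grid-centered ball of radius $\rho$ has a cut after which no update reduces the volume. If $h\le\rho/1024$, Eq. (7) shows that the cut and rounding steps reduce the volume of every ellipsoid that is not yet certified. The coarsest grid that always permits a volume-decreasing update is thus located to within six bits.

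## VII. Conclusion

For central cuts that retain a common point, the resolution that the Ellipsoid method can certify on a grid of spacing $h$ is of order $n^2h$ in large dimension. This is a factor $n^{3/2}$ above the rounding error itself. Exact matrices, unlimited memory and temporary increases of the volume do not change this order, and directional widening attains it. Under the assumptions of Theorem 4, the word length of the centers is determined up to an additive constant.

Several questions remain. Under the corrected contract, the obstruction is proved only for order $(R/\rho)^{2/3}$ iterations, and it may persist forever. The constants of Theorem 2 have not been optimized, and the precision needed for intermediate results has not been analyzed. Finally, methods that keep a finer center and make shallow cuts at nearby machine vectors fall outside Definition 1, and their exact resolution is not determined here.
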